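# Generic Bandlimited Signals Are Determined by Unordered Samples from an Unknown Entire Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited signal can be estimated from samples at unknown random locations if the distribution and the order of the locations are supplied. We show that, for almost every signal, both inputs can be replaced by a regularity assumption on the sampling density. Consider real signals of known bandwidth $b$ on a torus of any dimension ($b\ge3$) or on the two-sphere ($b\ge7$). Outside a proper algebraic set of signals, the distribution of the sample values determines the signal up to an isometry of the domain, provided that the unknown density is entire. All bandlimited densities and all finite von Mises mixtures are entire. For densities that are only smooth and positive, we find an exact threshold. A generic signal is determined up to finitely many isometry classes if and only if it has at least as many critical points as degrees of freedom modulo isometries. Finally, suppose the entire density belongs to a known finite-dimensional convex semialgebraic family. Then a moment estimator based on $N$ unordered samples in Gaussian noise has mean squared error $O(1/N)$ for almost all parameters, with a constant that is not explicit.

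## 1. Introduction

Classical sampling theorems recover a bandlimited signal from its values at known points. In sensor networks, mobile sensing and unknown view tomography (UVT), the points are not recorded. Kumar [2] showed that a periodic bandlimited signal can still be estimated, with mean squared error $O(1/N)$, if the $N$ locations are uniformly distributed and their order is known. Shah, Shah, Gurumoorthy and Rajwade [1] extended this to quasi-bandlimited (QBL) signals, other known distributions and slightly incorrect orderings, and applied the result to 2D UVT.

Both papers use order statistics to estimate the locations. This approach has three limitations, all raised in the conclusion of [1]. The distribution must be known, a nearly correct order must be obtained, and there is no natural order on a sphere. Without an order, the problem is described in [1, 2] as ill-posed, even when the distribution is known.

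This paper asks what can be recovered from the sample values alone. For generic bandlimited signals on tori and on the sphere, with the bandwidth restrictions above, we prove that (*i*) the distribution of the values determines the signal up to isometry when the unknown sampling density is entire; (*ii*) for an arbitrary smooth positive density, the ambiguity is finite exactly when the signal has enough critical points; and (*iii*) the error $O(1/N)$ is attained from noisy samples when the entire density ranges over a suitable finite-dimensional family. No sample location is estimated at any stage.

## 2. Related Work and Preliminaries

### 2.1 Reconstruction from Samples at Unknown Locations

The non-uniqueness example in the conference version of [2] is a shift of the signal. Mallick and Kumar [3] note that $g(t)$ and $g(2t)$ are also indistinguishable. They dispense with the order by drawing the locations from a designed asymmetric distribution on a grid. In [4] the locations follow an unknown renewal process, so they are ordered and nearly uniform. In [5] they are ordered and constrained by a parametric model. The examples in [2, 3] leave open the possibility of uniqueness up to isometry for almost every signal.

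### 2.2 Functions Determined by Their Value Distribution

Under uniform sampling, the moments of the sample values are the constant terms of the powers of a Laurent polynomial. When the coefficients form a probability distribution, these are the return probabilities of a random walk. Zhou [6] proved uniqueness for symmetric walks on $\mathbb Z$, apart from trivial equivalences. Larsen [7] proved it for generic unbiased walks on $\mathbb Z$, and this is the closest earlier theorem. Walks on higher-dimensional lattices are studied in [8].

In all these works the underlying measure is the known Haar measure. Here the measure is an unknown, infinite-dimensional nuisance parameter. We know of no earlier uniqueness theorem in that setting, even on the circle.

### 2.3 Overview of the Approach

Near the largest observed value, the density of the sample values is an analytic function. We continue it into the complex plane and show that it branches at every *complex* critical value of the signal. The branch points do not depend on the sampling density. In dimension at least two, we then show that these critical values determine a generic signal. On the circle we also use the way in which the branches are permuted.

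Several ideas are borrowed. Gieseker, Knörrer and Trubowitz [9] used analytic continuation of a density of states to solve an inverse spectral problem. Duistermaat and van der Kallen [10] related constant terms of powers to critical values. Our Lemma 4 follows the variational Torelli method of Donagi [11] and Green [12]. Lemma 6 adapts Lefschetz's argument for the conjugacy of vanishing cycles [13]. The use of permutation representations on the circle is in the spirit of [14].

## 3. Signal Reconstruction without Locations, Ordering or Distribution

### 3.1 Signal Model

Let $M$ be the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge1$, or the sphere $S^2$, for which $d=2$. Let $\mu$ be its uniform probability measure. We regard $M$ as a subset of
$$Z=(\mathbb C^*)^d\quad(z_i=e^{\mathrm i\theta_i}),\qquad\text{or}\qquad Z=\{z\in\mathbb C^3:z_1^2+z_2^2+z_3^2=1\}.$$
On the torus, $V_k$ is the complex span of the monomials $z^m$ with $\max_i|m_i|\le k$. On the sphere, $V_k$ consists of the polynomials of degree at most $k$. A *signal* is an element of $V_b$ that is real on $M$. Throughout the paper,
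$$b\ge3\ \text{ on }\mathbb T^d,\qquad b\ge7\ \text{ on }S^2.$$

The isometries of $\mathbb T^d$ are generated by shifts and by reflections and permutations of the axes. Those of $S^2$ form $O(3)$. Put
$$\operatorname{dist}(g,\tilde g)=\min_\gamma\|g-\tilde g\circ\gamma\|_{L^2(\mu)},$$
where $\gamma$ ranges over the isometries. Signals at distance zero are called *isometric*. The number of degrees of freedom modulo isometries is
$$p=(2b+1)^d-d\ \text{ on }\mathbb T^d,\qquad p=(b+1)^2-3\ \text{ on }S^2.$$

Appendix A constructs a proper algebraic subset $E\subset V_b$ that depends only on $M$ and $b$. We call a signal *generic* if it lies outside $E$. Lebesgue-almost every signal is generic. The theorems are proved in the supplemental material.

### 3.2 Reconstruction under an Unknown Entire Density

If the location $T$ has law $\nu$, we call the law of $g(T)$ the *histogram* of $(g,\nu)$. This is what infinitely many independent unordered samples reveal.

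A function on $M$ is *entire* if it extends holomorphically to $Z$. On the torus this means that its Fourier coefficients decay faster than every exponential. In the terminology of [1], it is QBL with every decay rate. Bandlimited, von Mises–Fisher, Bingham and wrapped normal densities are entire, as are their finite mixtures.

We need this regularity only around the highest sampled peak. Call $(g,\nu)$ *admissible* if there are an open set $\Omega\subset M$ and an entire function $\rho$ such that $\nu=\rho\mu$ on $\Omega$ and every maximizer of $g$ on $\operatorname{supp}\nu$ lies in $\Omega$. An entire density is admissible for every $g$, with $\Omega=M$.

**(P1)** *Given $M$, $b$ and the histogram of an unknown admissible pair $(g,\nu)$, recover $g$.*

**Theorem 1.** *Let $g$ be a generic signal and let $\tilde g$ be any signal. Let $(g,\nu)$ and $(\tilde g,\tilde\nu)$ be admissible. If their histograms agree on a half-line $(c,\infty)$ of positive mass, then $g$ and $\tilde g$ are isometric.*

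**Remarks.** (*i*) **Uniformity.** One exceptional set serves for all sampling laws. The law may be arbitrary outside $\Omega$ and may miss most of the domain.

(*ii*) **Role of the bandwidth.** A bound on the bandwidth is needed because of $g(2\theta)$. It cannot be relaxed to the QBL condition. On the circle, any two positive entire densities are related by an analytic diffeomorphism $\varphi$, and $g\circ\varphi$ is QBL.

(*iii*) **Small bandwidths.** Some lower bound on $b$ is also needed. On $\mathbb T^2$ with $b=1$, write $g=A_0(\theta_2)+\operatorname{Re}(A_1(\theta_2)e^{\mathrm i\theta_1})$. Under uniform sampling the histogram depends on $A_1$ only through $|A_1|$, so the zero-flipping ambiguity of phase retrieval appears.

### 3.3 Reconstruction under an Arbitrary Smooth Density

**(P2)** *Given the histogram of $(g,\rho\mu)$, where $\rho$ is only known to be smooth and positive, recover $g$.*

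Let $\mathcal A(g,\rho)$ be the set of isometry classes of signals that have this histogram under some smooth positive density. Let $\kappa(g)$ be the number of critical points of $g$ on $M$. A generic signal has $n$ critical points on $Z$, where $n=d!\,(2b)^d$ on the torus and $n=2(b^2-b+1)$ on the sphere.

**Theorem 2.** *Let $g$ be a generic signal and let $\rho$ be a smooth positive density.*

*(a) If $\kappa(g)\ge p$, then $\mathcal A(g,\rho)$ is finite. If $d\ge2$ and $\kappa(g)=n$, it has exactly one element.*

*(b) If $\kappa(g)<p$, then $\mathcal A(g,\rho)$ is uncountable. If $\rho$ is real analytic, uncountably many classes arise from real analytic densities.*

**Remarks.** (*i*) **Entire versus analytic.** Case (b) covers all generic signals near $\sum_i\cos\theta_i$, or near $z_3$ on the sphere. So "entire" cannot be replaced by "real analytic" in Theorem 1. On the circle, this is the difference between densities that are QBL with every rate and those that are QBL with some rate.

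(*ii*) **Case (a) also occurs on open sets.** On the circle it holds near $\cos b\theta$. For $2\le d\le b$ it holds near $\cos b\theta_1\cos b\theta_2+\sum_{i\ge3}\cos b\theta_i$, which has $2(2b)^d\ge p$ nondegenerate critical points. For $d=2$ this number equals $n$. Hence an open set of images on $\mathbb T^2$ is determined up to isometry under every smooth positive density.

### 3.4 Reconstruction from Finitely Many Noisy Samples

Let $\mathcal P$ be a compact convex semialgebraic set of densities in a finite-dimensional space of entire functions. Examples are a single known density, all densities of a given bandwidth, and all mixtures from a finite dictionary. Fix $\sigma_0\ge0$ and put
$$\Theta=\{\text{signals with }\|g\|_\infty\le1\}\times\mathcal P\times[0,\sigma_0^2].$$

**(P3)** *For an unknown $\vartheta=(g,\rho,\sigma^2)\in\Theta$, observe $Y_i=g(T_i)+\varepsilon_i$ for $1\le i\le N$. The variables $T_i\sim\rho\mu$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. Estimate $g$.*

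Let $m(\vartheta)=(\mathbb E_\vartheta Y_1^k)_{k=1}^K$ and $\hat m=(N^{-1}\sum_iY_i^k)_{k=1}^K$. Let $\hat g$ be the signal component of a minimizer $\hat\vartheta$ of $|m(\cdot)-\hat m|$ over $\Theta$.

**Theorem 3.** *There is a finite $K$, depending only on $M$, $b$ and $\mathcal P$, with the following property. For almost every $\vartheta\in\Theta$, with respect to Lebesgue measure on the affine span of $\Theta$, there is $C(\vartheta)<\infty$ such that*
$$\mathbb E_\vartheta\big[\operatorname{dist}(\hat g,g)^2\big]\le\frac{C(\vartheta)}{N}\qquad\text{for all }N\ge1.$$

The dependence on $N$ is the same as in [2], where the order and the distribution are given. Unlike the bounds in [1, 2], this one is not uniform in the signal. Table 1 compares the assumptions.

| Property | [2] | [1] | This paper |
|---|---|---|---|
| Sample order | known | nearly known | not used |
| Sampling density | uniform | known | unknown, entire |
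| Domain | circle | circle | $\mathbb T^d$ or $S^2$ |
| Signal | bandlimited | QBL | generic bandlimited |

*Table 1: Assumptions for reconstruction from samples at unknown locations.*

## 4. Application to Tomography from Unknown Directions

Let $u$ be a real, integrable, compactly supported object in $\mathbb R^2$ or $\mathbb R^3$. Let $R_u(r,\theta)$ be its integral over the line or plane $\{x\cdot\theta=r\}$. In three dimensions, such integrals are obtained by summing a 2D projection along its columns. Reduce each projection to the single number
$$g_u(\theta)=\int(r^b+r^{b-1})R_u(r,\theta)\,dr=\int u(x)\big((x\cdot\theta)^b+(x\cdot\theta)^{b-1}\big)\,dx .$$

**Corollary 1.** *Suppose that the directions $\theta$ have an unknown entire density, and that the geometric moments of $u$ of orders $b-1$ and $b$ avoid a fixed proper algebraic set. Then the law of $g_u(\theta)$ determines these moments up to one common orthogonal transformation.*

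*Proof.* On the circle or sphere, $V_b$ is the direct sum of the forms of degree $b$ and the forms of degree $b-1$. So the map from these moments to $g_u$ is an equivariant linear isomorphism onto the space of signals. Apply Theorem 1. ∎

Moment methods for UVT such as [15] use several moments of each projection jointly. Here one scalar per projection suffices.

## 5. Conclusion and Directions for Future Work

For generic bandlimited signals and entire sampling densities, neither the order of the samples nor their distribution is needed for uniqueness. For smooth positive densities, a count of critical points decides whether the ambiguity is finite.

Several questions remain open. The proof of Theorem 1 uses analytic continuation and gives no stability estimate. We have not bounded $K$ or $C(\vartheta)$ in Theorem 3, and its estimator requires a nonconvex minimization. We do not know whether $\kappa(g)>p$ already forces uniqueness in Theorem 2. The thresholds $b\ge3$ and $b\ge7$ are not claimed to be optimal.

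---

# Supplemental Material

## Appendix A. Complex Critical Points

### A.1 Notation

Let $X\supset Z$ be $(\mathbb P^1)^d$ or the projective quadric surface. The boundary $D=X\setminus Z$ has simple normal crossings. Write $\mathcal O(k)=\mathcal O(kD)$, and set $V_k=0$ for $k<0$. We use the following standard facts.

- $H^0(\mathcal O(k))=V_k$, and $H^q(\mathcal O(k))=0$ for $0<q<d$.
- For $k,l\ge0$, products of elements of $V_k$ and $V_l$ span $V_{k+l}$. The space $V_k$ realizes every $k$-jet at each point of $Z$.
- For $k\ge1$, the system $V_k$ embeds $X$ as a Segre–Veronese variety, which is an intersection of quadrics.
- The measure $\mu$ is the restriction of a nowhere vanishing holomorphic $d$-form $\omega$ on $Z$.

Let $G$ be the group of automorphisms of $X$ that preserve $D$. It consists of the maps $z\mapsto(c_iz_{\pi(i)}^{\pm1})_i$ on the torus, and it is $O(3,\mathbb C)$ on the sphere. Let $\mathfrak g$ be its Lie algebra, so that $p=\dim V_b-\dim\mathfrak g$.

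Let $\mathcal T$ be the bundle of vector fields tangent to $D$. On the torus it is trivial, with basis $z_i\partial_i$. On the sphere, the infinitesimal rotations $L_i$ and their relation $\sum z_iL_i=0$ give an exact sequence
$$0\to\mathcal O(-1)\to\mathcal O^3\to\mathcal T\to0. \tag{1}$$
To check surjectivity along $D$, identify $(X,D)$ with $\mathbb P^1\times\mathbb P^1$ and its diagonal, with coordinates $x,y$. The fields $\partial_x+\partial_y$ and $x\partial_x+y\partial_y$ lie in $\mathfrak g$ and generate $\mathcal T$ near a finite point of the diagonal. On both domains, $H^0(\mathcal T)=\mathfrak g$.

Put $a=1$ on the torus and $a=3$ on the sphere, so that $2a<b$. Put $s=db-a$. The canonical bundle $K_X$ is $\mathcal O(-1)$ on the torus and $\mathcal O(-2)$ on the sphere. In both cases
$$K_X\otimes\det(\mathcal T^*(b))=\mathcal O(s). \tag{2}$$

For $0\ne\xi\in\mathfrak g$, the kernel of $\xi$ on $V_b$ has dimension at most $e$, where $e=(2b+1)^{d-1}$ on the torus. On the sphere $e=b+1$, since the kernel has dimension one in each space of spherical harmonics. For $d\ge2$,
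$$\dim\mathfrak g+\dim V_a+\dim V_{b-a}+e<\dim V_b. \tag{3}$$
On the sphere this reads $19+(b-2)^2+b+1<(b+1)^2$. On the torus it follows from
$$(2b+1)^d-(2b-1)^d-e\ \ge\ 7^{d-1}+2\cdot5^{d-1}\ >\ d+3^d .$$

For $g\in V_b$, the differential $dg$ is a section of $\mathcal T^*(b)$. Call $g$ *tame* if this section has no zero on $D$. Near a stratum $\{t_1=\dots=t_k=0\}$ of $D$, write $g=(t_1\cdots t_k)^{-b}F$. On the stratum, the components of $dg$ are $-bF$ and the derivatives of $F$ along the stratum. So tameness means that the zero divisor of $g$ in $X$ is transversal to all strata of $D$. It depends only on $g$ modulo $V_{b-1}$, and it holds for general $g$ by Bertini's theorem. Ehresmann's theorem for pairs gives:

**(T)** The hypersurfaces $\{h=0\}\subset Z$ form a locally trivial family over the set of tame $h$ for which $0$ is not a critical value.

A tame $g$ has $c_d(\mathcal T^*(b))=n$ critical points in $Z$, counted with multiplicity. Call $g$ *regular* if it is tame and its critical points are nondegenerate and have distinct values. We then write $\Gamma=\{x_1,\dots,x_n\}$ for the critical points and $\operatorname{CV}(g)=\{y_1,\dots,y_n\}$ for their values. The derivative of $y_j$ in the direction $v\in V_b$ is
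$$dy_j(v)=v(x_j). \tag{4}$$
By Sard's theorem and (4), adding a general element of $V_1$ to a tame function makes it regular. The regular functions form a dense Zariski open set $\mathcal U\subset V_b$.

### A.2 Functions on the Critical Set

For regular $g$, let $U_k\subset\mathbb C^n$ be the space of restrictions of $V_k$ to $\Gamma$. Vectors are multiplied coordinatewise, and $\perp$ refers to the bilinear form $\sum_ju_jv_j$.

**Lemma 1.** *Let $g$ be regular.*

*(a) The kernel of $V_b\to U_b$ is $\{\xi g:\xi\in\mathfrak g\}$. The map $V_{b-1}\to U_{b-1}$ is injective.*

*(b) There is $w\in(\mathbb C^*)^n$ such that $U_k^\perp=wU_{s-k}$ for all $k$, except possibly $k\in\{b-2,b-1\}$ on the sphere.*

*(c) If $\xi\in\mathfrak g$ and $d(\xi g)$ vanishes on $\Gamma$, then $\xi=0$. In particular, $\dim U_b=p$.*

*(d) The stabilizer of $g$ in $G$ is trivial. If $g$ is a signal, every signal in its $G$-orbit is isometric to it.*

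*Proof.* The Koszul complex of $dg$, with terms $\mathcal K_j=(\Lambda^j\mathcal T)(k-jb)$, resolves $\mathcal O_\Gamma(k)$. Call $k$ *ordinary* if $H^q(\mathcal K_j)=0$ for all $j$ and all $0<q<d$. On the torus every $k$ is ordinary.

On the sphere, (1) and Serre duality identify $H^1(\mathcal T(l))^*$ with the cokernel of
$$(z_1,z_2,z_3):V_{-l-2}^3\to V_{-l-1}.$$
Since $\sum z_i^2=1$, this cokernel vanishes unless $l\in\{-2,-1\}$. Thus only $k=b-2$ and $k=b-1$ are not ordinary, and $k\mapsto s-k$ exchanges them.

For ordinary $k$, the hypercohomology spectral sequence has only the rows $q=0$ and $q=d$. It gives an exact sequence
$$0\to\operatorname{coker}(H^0\mathcal K_1\to H^0\mathcal K_0)\to\mathbb C^n\to\ker(H^d\mathcal K_d\to H^d\mathcal K_{d-1})\to0 .$$
The first term is therefore $U_k$. Taking $k=b$ proves the first claim of (a). If a nonzero $v\in V_{b-1}$ vanished on $\Gamma$, that kernel would contain $vV_1$. This is impossible because $\dim V_1>\dim\mathfrak g$.

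By (2), we have $K_X\otimes\mathcal K_d^*=\mathcal O(s-k)$ and $K_X\otimes\mathcal K_{d-1}^*=\mathcal T(s-k-b)$. So the last term of the sequence is Serre dual to $U_{s-k}$, and $\dim U_k+\dim U_{s-k}=n$.

We now use the residue theorem [16]. If a section $\tau$ of a rank $d$ bundle $\mathcal E$ on $X$ has simple zeros, then the sum of $\psi/\det(d\tau)$ over the zeros vanishes for every $\psi\in H^0(K_X\otimes\det\mathcal E)$. For $\tau=dg$, this gives nonzero weights $w_j$ with $\sum_jw_jv(x_j)=0$ for all $v\in V_s$. Hence $wU_{s-k}\subset U_k^\perp$. The dimensions agree, which proves (b).

At a critical point, $d(\xi g)=\operatorname{Hess}g\,(\xi,\cdot)$. So in (c), the field $\xi$ vanishes on $\Gamma$. Then $\xi V_1\subset V_1$ vanishes on $\Gamma$, and (a) gives $\xi=0$.

An element $\gamma$ of the stabilizer fixes each $x_j$, because the $y_j$ are distinct. By (a), $v\circ\gamma=v$ for all $v\in V_1$, so $\gamma$ is the identity. Finally, let $\iota$ be the antiholomorphic involution of $Z$ with fixed set $M$. If $\tilde g\circ\gamma=g$ and both are signals, then also $\tilde g\circ(\iota\gamma\iota)=g$. Hence $\iota\gamma\iota=\gamma$. The elements of $G$ with this property are the isometries of $M$. ∎

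### A.3 Degenerate Competitors and Uniform Position

**Lemma 2.** *Each $h\in V_b$ has a finite set $B(h)\subset\mathbb C$, containing its critical values, such that $h:Z\to\mathbb C$ is a locally trivial fibration over $\mathbb C\setminus B(h)$. These sets can be chosen with the following properties.*

*(a) $B(h)=\operatorname{CV}(h)$ for regular $h$.*

*(b) There is a nonzero polynomial $P$ on $\mathbb C^p$ such that, whenever $P(y)\ne0$, the set $\{h:y_1,\dots,y_p\in B(h)\}$ is a finite union of $G$-orbits of regular functions.*

*Proof.* Verdier's theorem [17, Cor. 5.1] states that a morphism of complex varieties is a topologically locally trivial fibration over a dense Zariski open subset of the target. Apply it to
$$\Sigma\times Z\to\Sigma\times\mathbb C,\qquad(h,z)\mapsto(h,h(z)),$$
for an irreducible subvariety $\Sigma\subset V_b$. This provides a finite set $B_0(h)$ for each $h$ in a dense open subset of $\Sigma$. Noetherian induction extends the choice to all of $V_b$, with $\{(h,t):t\in B_0(h)\}$ constructible.

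Add the critical values to $B_0(h)$, and put $B(h)=\bigcap_{\gamma\in G}B_0(h\circ\gamma)$. This family is $G$-invariant, and it is constructible by Chevalley's theorem. By (T), we may replace $B(h)$ by $\operatorname{CV}(h)$ for $h\in\mathcal U$.

Let $\mathcal Y=\{(h,y)\in V_b\times\mathbb C^p:y_i\in B(h)\text{ for all }i\}$. Its fibers over $V_b$ are finite. We split $\mathcal Y$ into three parts and project each to $\mathbb C^p$.

1. Suppose $h$ has an infinite stabilizer. Then $\xi h=0$ for some $\xi\ne0$, so this part has dimension at most $\dim\mathfrak g-1+e$. That is less than $p$, by (3) if $d\ge2$ and directly if $d=1$.
2. Suppose $h$ has a finite stabilizer and is not regular. This part has dimension less than $\dim V_b$. Its nonempty fibers over $\mathbb C^p$ contain orbits of dimension $\dim\mathfrak g$. So its image has dimension less than $p$.
3. Suppose $h$ is regular. A general fiber of this part has dimension at most $\dim V_b-p=\dim\mathfrak g$. It is a union of orbits of that dimension, hence a finite union.

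Choose $P\neq0$ vanishing on the images of the first two parts and on the exceptional values for the third. ∎

**Lemma 3.** *For regular $g$ outside a proper algebraic subset of $V_b$, every ordered choice of $p$ distinct critical points has two properties. The evaluations at these points are linearly independent on $V_b$, and their critical values satisfy $P\ne0$.*

*Proof.* We show that the monodromy group of the critical points over $\mathcal U$ is $S_n$. As in [18], it suffices to prove that it is doubly transitive and contains a transposition.

Fix $x\in Z$. The cubes $\ell^3$, with $\ell\in V_1$ and $\ell(x)=0$, have zero 2-jet at $x$. Their differentials span the cotangent space at every $x'\ne x$. Consequently
$$\{(g,x,x'):x\ne x',\ dg(x)=0,\ dg(x')=0\}$$
is a vector bundle over an irreducible base. This gives double transitivity.

Now fix a tangent vector $v\ne0$ at $x$. Consider the linear space of $h\in V_b$ with $dh(x)=0$ and $\operatorname{Hess}h(x)v=0$. Its general member has the following properties.

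- It is tame, since any function can be moved into this space by adding an element of $V_2\subset V_{b-1}$.
- It has a critical point of type $A_2$ at $x$, since $V_3$ realizes all 3-jets.
- Its other critical points are nondegenerate, by Sard's theorem applied to the cubes above.

A small loop near this member exchanges the two critical points near $x$ and fixes the others. So the group is $S_n$.

The variety of regular functions with ordered critical points is therefore irreducible. Since $\dim U_b=p$, the first $p$ evaluations are independent at some point of it. By (4), the map $(y_1,\dots,y_p)$ is then dominant. Both properties thus fail only on a proper closed subset, whose image in $V_b$ has smaller dimension. ∎

### A.4 Recovery from Critical Values

**Lemma 4.** *Let $d\ge2$. For regular $g$ outside a proper algebraic subset of $V_b$, every regular $\tilde g$ with $\operatorname{CV}(\tilde g)=\operatorname{CV}(g)$ lies in the $G$-orbit of $g$.*

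*Proof.* Send $g\in\mathcal U$ to the polynomial $\prod_j(t-y_j)$. By (4), the image of the differential of this map is $U_b$, when expressed through variations of the roots. So the closure $\mathcal C$ of the image is irreducible of dimension $p$. We assume that $g$ maps to a smooth point of $\mathcal C$, and that
$$\xi g\ne qr-1\quad\text{for all }0\ne\xi\in\mathfrak g,\ q\in V_a,\ r\in V_{b-a}. \tag{5}$$
The functions violating (5) form a constructible set whose dimension is at most the left side of (3). Both assumptions therefore hold outside a proper algebraic set.

*Step 1: comparison of function spaces.* Label the critical points $\tilde x_j$ of $\tilde g$ so that $\tilde g(\tilde x_j)=y_j$. Use tildes for the objects attached to $\tilde g$. Both $U_b$ and $\tilde U_b$ equal the tangent space of $\mathcal C$ at the common image. Taking products gives $U_{(d-1)b}=\tilde U_{(d-1)b}$. Taking annihilators and using Lemma 1(b), we obtain
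$$U_{b-a}=\eta^{-1}\tilde U_{b-a},\qquad\eta=w/\tilde w .$$

For $u\in\mathbb C^n$, the inclusion $uU_{b-a}\subset U_b$ holds exactly when $u$ annihilates the span
$$U_{b-a}\cdot U_b^\perp=w\,U_{b-a}U_{s-b}=wU_{s-a}=U_a^\perp .$$
Here we used $s\ge b$, which holds because $d\ge2$. Thus $U_a=\{u:uU_{b-a}\subset U_b\}$. The same description holds for $\tilde g$, so $U_a=\eta\tilde U_a$.

*Step 2: an automorphism of $X$.* By Lemma 1(a), there is a linear automorphism $\lambda$ of $V_a$ such that
$$(\lambda v)(x_j)=\eta_jv(\tilde x_j)\qquad(v\in V_a).$$
Embed $X$ in $\mathbb P(V_a^*)$. The transpose of $\lambda$ is a projective transformation that sends $x_j$ to $\tilde x_j$.

Since $2a\le b-1$, Lemma 1(a) shows that every quadric through $\Gamma$ contains $X$. So $X$ is the intersection of the quadrics through $\Gamma$, and likewise of those through $\tilde\Gamma$. The transformation therefore restricts to an automorphism $\gamma$ of $X$.

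*Step 3: $\gamma$ preserves $D$.* Let $q=\lambda(1)$, which takes the values $\eta$ on $\Gamma$. Since $1\in\tilde U_{b-a}$, some $r\in V_{b-a}$ takes the values $\eta^{-1}$ on $\Gamma$. By Lemma 1(a), $qr-1=\xi g$ for some $\xi\in\mathfrak g$. Condition (5) forces $qr=1$, so $q$ has no zero in $Z$.

The section $1\in H^0(\mathcal O(a))$ has zero set $D$, so the section $q$ has zero set $\gamma^{-1}(D)$. Hence $\gamma^{-1}(D)\subset D$. These divisors have the same number of components, so they are equal, and $\gamma\in G$.

*Step 4: conclusion.* The difference $\tilde g\circ\gamma-g$ vanishes on $\Gamma$, so it equals $\xi' g$ for some $\xi'\in\mathfrak g$. Its differential also vanishes on $\Gamma$. Lemma 1(c) gives $\xi'=0$. ∎

**Definition of $E$.** Let $E$ be the union of $V_b\setminus\mathcal U$, the exceptional set of Lemma 3 and, if $d\ge2$, the exceptional set of Lemma 4.

Lemmas 1–4 together give the following statement.

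**(R)** If $d\ge2$, $g$ is a generic signal, $\tilde g$ is any signal and $\operatorname{CV}(g)\subset B(\tilde g)$, then $g$ and $\tilde g$ are isometric.

Indeed, Lemmas 2(b) and 3 show that $\tilde g$ is regular. Then $B(\tilde g)=\operatorname{CV}(\tilde g)$ has $n$ elements, so it equals $\operatorname{CV}(g)$. Now apply Lemmas 4 and 1(d).

## Appendix B. Proof of Theorem 1

**Lemma 5.** *Let $(g,\nu)$ be admissible, with $g$ nonconstant, and let $y_*$ be the maximum of $g$ on $\operatorname{supp}\nu$. On an interval just below $y_*$, the histogram has a nonzero analytic density*
$$I(t)=\int_{\delta_t}\frac{\rho\,\omega}{dg},\qquad\delta_t=\Omega\cap\{g=t\}.$$
*This function continues analytically along every path in $\mathbb C\setminus B(g)$.*

*Proof.* The set $\Omega$ meets $\operatorname{supp}\nu$, so $\rho\not\equiv0$. Analyticity then gives $\Omega\subset\operatorname{supp}\nu$. On the compact set $\operatorname{supp}\nu\setminus\Omega$, the function $g$ is bounded away from $y_*$. So, for $t$ slightly below $y_*$, the set
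$$\Omega\cap\{g\ge t\}=\operatorname{supp}\nu\cap\{g\ge t\}$$
is compact, and $t\notin B(g)$. Hence $\delta_t$ is a compact oriented $(d-1)$-manifold.

The formula for $I$ is the coarea formula. The histogram has no atom at $y_*$, and $y_*$ lies in its support, so $I\not\equiv0$. Local triviality transports the class of $\delta_t$ along every path avoiding $B(g)$. The integral of $\rho\omega/dg$ over the transported cycle is holomorphic in $t$ [19, Ch. 10], because $\rho$ is holomorphic on all of $Z$. ∎

Call $y$ a *branch point* of $I$ if some continuation of $I$ is changed by going once around arbitrarily small circles about $y$.

**Lemma 6.** *If, in Lemma 5, $g$ is regular, then every point of $\operatorname{CV}(g)$ is a branch point of $I$.*

*Proof for $d\ge2$.* The critical values are distinct, so $y_*$ is attained in $\Omega$ at a single nondegenerate maximum $x_*$. The cycle $\delta_t$ is the vanishing sphere at $x_*$.

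Consider the affine space $A=g+V_{b-1}$, all of whose members are tame. Let $\Delta\subset A$ be the set of functions having $0$ as a critical value. We identify the $t$-plane with the line $\{g-t\}\subset A$. By (T), the action of $\pi_1(\mathbb C\setminus\operatorname{CV}(g))$ on cycles factors through
$$\pi_1(\mathbb C\setminus\operatorname{CV}(g))\longrightarrow\pi_1(A\setminus\Delta). \tag{6}$$

*Step 1: the map (6) is onto.* Write the members of $A$ as $h-t$, with $h$ in an affine hyperplane $A'\ni g$ transversal to the constants. The critical schemes form a finite flat family of degree $n$ over $A'$. So $\Delta$ is defined by the polynomial
$$Q(h,t)=\prod_j(t-y_j(h)),$$
which is monic in $t$.

Over the open subset of $A'$ where the roots are distinct, $A\setminus\Delta$ is a bundle of punctured planes. It has a section $t=1+\max_j|y_j(h)|$. Its fundamental group is generated by loops in the fiber over $g$ and loops in this section. The section extends over the contractible space $A'$, so its loops are trivial in $A\setminus\Delta$. The inclusion of a dense Zariski open subset of a smooth variety is surjective on fundamental groups. This proves the claim.

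*Step 2: the loops around the $y_j$ have conjugate images.* The set
$$\{(h,x)\in A\times Z:h(x)=0,\ dh(x)=0\}$$
is an affine bundle over $Z$. Its image $\Delta$ is therefore irreducible. Since $Q(g,\cdot)$ has simple roots, the line meets $\Delta$ transversally at smooth points. All meridians of an irreducible hypersurface are conjugate, because its smooth locus is connected.

*Step 3: some loop sends $I$ to $-I$.* Let
$$A_*=\{h\in A:h(x_*)=0,\ dh(x_*)=0\}.$$
It contains $h_0=g-y_*$. Since $V_2\subset V_{b-1}$, the Hessian at $x_*$ maps $A_*$ affinely onto the symmetric matrices. Choose a loop $h_\tau$ in $A_*$, based at $h_0$, along which the Hessian determinant winds once around zero.

The condition that $x_*$ be nondegenerate and be the only critical point with value zero is Zariski open in $A_*$. It holds at $h_0$, so a small perturbation makes it hold along the whole loop. For small $\epsilon>0$, the loop $h_\tau+\epsilon$ then avoids $\Delta$.

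Along this loop the vanishing sphere stays in the local Milnor fiber at $x_*$, whose homology in degree $d-1$ is $\mathbb Z$. It therefore returns to itself up to sign. By the Morse lemma, the integral of $\omega/dh_\tau$ over it is
$$c\,\epsilon^{d/2-1}\big(\det\operatorname{Hess}h_\tau(x_*)\big)^{-1/2}(1+o(1)),\qquad c\ne0,$$
uniformly in $\tau$, with the square root varying continuously. So the sign is negative. By Step 1, a loop in the $t$-plane has the same effect on the cycle. That loop sends $I$ to $-I$.

The action on the branches of $I$ is thus nontrivial. The loops around the $y_j$ generate the group, so one of them acts nontrivially. By Steps 1 and 2, all of them do.

*Proof for $d=1$.* Over $\mathbb C\setminus\operatorname{CV}(g)$, the map $g$ is a connected covering of degree $2b$. Its monodromy group is transitive and generated by transpositions, so it is $S_{2b}$. Let $r_i(t)$ be the value of $\rho\omega/dg$ at the $i$th preimage of $t$. With a suitable labeling, $I=r_1-r_2$.

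The map $c\mapsto\sum_ic_ir_i$ sends the standard representation $\{c\in\mathbb C^{2b}:\sum_ic_i=0\}$ equivariantly onto the span $W$ of the branches of $I$. This representation is irreducible and $I\ne0$, so the map is an isomorphism. A loop around any $y_j$ acts by a transposition, hence nontrivially on $W$. ∎

**Proof of Theorem 1.** The two histograms have the same top value $y_*$. That of $g$ has no atom there, so $\tilde g$ is not constant. Lemma 5 therefore gives the same function $I$ for both pairs. By the monodromy theorem, $I$ has no branch point outside $B(\tilde g)$. Lemma 6 yields
$$\operatorname{CV}(g)\subset B(\tilde g).$$
For $d\ge2$, statement (R) completes the proof.

Let $d=1$. A nonconstant real $\tilde g$ has poles at both $0$ and $\infty$. It is therefore a covering away from its critical values, of which there are at most $2b$. By the preceding argument these include the $2b$ points of $\operatorname{CV}(g)$. So $\tilde g$ is regular and has the same critical values as $g$.

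The proof of Lemma 6 now identifies $W$ with the standard representation for each of the two coverings. That representation is faithful. Hence the two monodromy maps onto $S_{2b}$ have the same kernel, and they differ by an automorphism of $S_{2b}$. This automorphism sends a transposition to a transposition, so it is inner.

The coverings are therefore isomorphic. The isomorphism extends to a Möbius map $\gamma$ with $\tilde g\circ\gamma=g$. It preserves the set of poles $\{0,\infty\}$, so $\gamma\in G$. Lemma 1(d) completes the proof. ∎

## Appendix C. Proof of Theorem 2

(a) Under a smooth density, the histogram of any signal has a smooth density away from the critical values of the signal on $M$.

Conversely, let $y$ be a critical value of $g$ on $M$. Let $\chi$ be a smooth cutoff that equals one near $y$ and has small support. Exactly one critical point lies at this level, it is nondegenerate, and $\rho>0$ there. By stationary phase,
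$$\Big|\int_M e^{\mathrm i\lambda g}\chi(g)\rho\,d\mu\Big|\sim c\lambda^{-d/2}\qquad(\lambda\to\infty)$$
with $c>0$. So the histogram is not smooth at $y$.

It follows that any signal $\tilde g$ with the same histogram has all $\kappa(g)$ of these values in $B(\tilde g)$. If $\kappa(g)\ge p$, fix $p$ of them. Lemmas 2(b) and 3 confine $\tilde g$ to finitely many regular $G$-orbits. By Lemma 1(d), each orbit contains at most one isometry class of signals. If $d\ge2$ and $\kappa(g)=n$, statement (R) gives uniqueness.

(b) Signals near $g$ have $\kappa(g)$ critical points on $M$, all nondegenerate. By (4) and Lemma 3, their critical values have independent differentials at $g$. So the nearby signals with the same critical values on $M$ form a connected real analytic manifold $\mathcal S$ of dimension
$$\dim V_b-\kappa(g)>\dim\mathfrak g .$$
Isometry classes have dimension at most $\dim\mathfrak g$, so $\mathcal S$ meets uncountably many of them.

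Join $g_0=g$ to any $g_1\in\mathcal S$ by an analytic arc $g_\tau$ in $\mathcal S$. By (4), $\partial_\tau g_\tau$ vanishes at the critical points of $g_\tau$. By nondegeneracy, it lies locally in the ideal generated by the spatial derivatives of $g_\tau$. Hence the linear equation
$$\partial_\tau g_\tau+dg_\tau(\zeta_\tau)=0$$
has local analytic solutions for a time-dependent vector field $\zeta_\tau$.

Coherent analytic sheaves on a real analytic manifold have no higher cohomology, by Cartan's Theorem B [20]. Applied to $M$ times an open interval, this gives a global analytic solution. Its flow $\varphi_\tau$ satisfies $g_\tau\circ\varphi_\tau=g$.

If $T$ has density $\rho$, then $\varphi_1(T)$ has a smooth positive density, which is analytic whenever $\rho$ is. Since $g_1(\varphi_1(T))=g(T)$, the histograms coincide. ∎

## Appendix D. Proof of Theorem 3

*Step 1: finitely many moments suffice.* Each moment $\mathbb E_\vartheta Y_1^k$ is a polynomial in $\vartheta$. By Hilbert's basis theorem, there is $K$ such that $m(\vartheta)=m(\vartheta')$ implies equality of all moments. The observations have Gaussian tails, so their laws are then equal.

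The noise variances must also be equal. Otherwise, dividing characteristic functions would express the law of a bounded variable as a convolution with a nondegenerate Gaussian. Dividing by the common Gaussian factor shows that the histograms agree. By Theorem 1, if either signal is generic, the two are isometric.

*Step 2: a Lipschitz inverse at almost every point.* We use standard properties of semialgebraic sets [21, Chs. 2 and 9]. Let $\mathcal M=m(\Theta)$, and let $l$ be its dimension. Let $\mathcal M_0$ be the image of the parameters whose signal is generic. It is dense in $\mathcal M$, so $\dim(\mathcal M\setminus\mathcal M_0)<l$.

Choose a semialgebraic section of $m:\Theta\to\mathcal M$, and let $\psi$ be its signal component. Stratify $\mathcal M$ compatibly with $\mathcal M_0$, so that $\psi$ is $C^1$ on each stratum. The strata of dimension $l$ are open in $\mathcal M$ and contained in $\mathcal M_0$. Let $\mathcal M_1$ be their union.

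The polynomial map $m$ has rank $l$ on a dense open subset of the affine span of $\Theta$. So the semialgebraic set $m^{-1}(\mathcal M\setminus\mathcal M_1)$ has empty interior, and hence measure zero.

Fix $\vartheta=(g,\rho,\sigma^2)$ with $m(\vartheta)\in\mathcal M_1$. Let $\vartheta'\in\Theta$ have signal $g'$. If $m(\vartheta')$ is close to $m(\vartheta)$, it lies in the same stratum. By Step 1,
$$\operatorname{dist}(g',g)\le\big\|\psi(m(\vartheta'))-\psi(m(\vartheta))\big\|_{L^2}\le C_1\,|m(\vartheta')-m(\vartheta)| .$$
Distances are at most $2$ on $\Theta$. After increasing $C_1=C_1(\vartheta)$, the bound $\operatorname{dist}(g',g)\le C_1|m(\vartheta')-m(\vartheta)|$ therefore holds for all $\vartheta'\in\Theta$.

*Step 3: the error bound.* By the definition of $\hat\vartheta$, we have $|m(\hat\vartheta)-m(\vartheta)|\le2|\hat m-m(\vartheta)|$. Hence
$$\mathbb E_\vartheta\big[\operatorname{dist}(\hat g,g)^2\big]\le\frac{4C_1^2}{N}\sum_{k=1}^K\operatorname{Var}_\vartheta(Y_1^k).\qquad∎$$
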